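# Safe Planarization and the Limits of Planar Separation for the Traveling Salesman Problem (TSP)

Claude

*Autonomous unpublished manuscript*

Domino-parity inequalities can be separated in polynomial time at points of the subtour polytope that have planar support (Letchford 2000). Cook et al. (2007) treat other points by making the support planar with heuristics that can lose cutting planes. We show that planarization can be made safe for the larger class of $\{0,\frac12\}$-cuts. Every rational point of the subtour polytope can be mapped in polynomial time to a point with planar support, on more nodes, so that membership in the convex hull of tours is preserved and no violation of a $\{0,\frac12\}$-cut is lost. The same construction limits what planar algorithms can do. For fixed $r$ and $\varepsilon>0$, it is NP-hard to distinguish planar-support points that violate a $\{0,\frac12\}$-cut within $\varepsilon$ of the maximum possible amount from those in the $r$th Chvátal closure of the subtour polytope. Unconditionally, there are planar graphs on which no linear or semidefinite formulation of polynomial size enforces all $\{0,\frac12\}$-cuts.

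*Key words:* traveling salesman problem; domino-parity inequalities; Chvátal-Gomory cuts; planar graphs

## 1. Introduction

The symmetric *traveling salesman problem* (TSP) asks for a cheapest tour in a complete graph $G=(V,E)$ on $n$ nodes. Following Dantzig et al. (1954), exact codes solve a linear-programming (LP) relaxation and then search for valid inequalities violated by its solution $x^*$. This search is the *separation problem*. The edges with $x^*_e>0$ form the *support graph* of $x^*$.

Planarity of the support graph can make separation easier. When $x^*$ satisfies the subtour constraints and has planar support, the algorithm of Fleischer and Tardos (1999) either finds a violated comb inequality or shows that no comb is maximally violated. Under the same assumptions, Letchford (2000) separates exactly the larger class of *domino-parity* (DP) inequalities. Cook et al. (2010) extend his method to certain inequalities with a fixed number of handles.

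Cook et al. (2007) used Letchford's algorithm in solving a 33,810-city instance. Since their support graphs were seldom planar, they shrank nodes or deleted edges to obtain a planar substitute. They point out that this can destroy violated inequalities, and they raise the problem of finding a planar graph that represents an LP solution well. Their approach suggests two questions. Can an LP solution be made planar without loss? And once it is planar, how far beyond the DP inequalities can exact separation go?

The natural next class is that of the $\{0,\frac12\}$-*cuts* of Caprara and Fischetti (1996), which contains the DP inequalities. Maximally violated $\{0,\frac12\}$-cuts for the TSP can be found in polynomial time on any support graph (Caprara et al. 2000). For general integer programs, separation is NP-hard for $\{0,\frac12\}$-cuts (Caprara and Fischetti 1996) and for Chvátal-Gomory cuts (Eisenbrand 1999). For the TSP, Finet and Drouin-Touchette (2026) proved that comb separation is NP-hard. Their support graphs are nonplanar, and they note that their result does not automatically extend to larger classes. To our knowledge, the planar case has been open for $\{0,\frac12\}$-cuts and for Chvátal-Gomory cuts.

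We prove three results.

1. Every rational point of the subtour polytope has a planar substitute of polynomial size. The substitute lies in the convex hull of tours exactly when the original does, and each violated $\{0,\frac12\}$-cut has a counterpart with at least the same violation (Theorem 3).
2. Unless P = NP, no class of bounded Chvátal rank that contains the $\{0,\frac12\}$-cuts can be separated in polynomial time on planar supports. The hardness holds with an almost maximal gap in violation, at points that satisfy all DP inequalities (Theorem 4).
3. On planar graphs the DP inequalities can be enforced by an LP of polynomial size. The $\{0,\frac12\}$-cuts in general cannot, even by a semidefinite program (Theorem 5).

Section 2 reviews the two classes of inequalities and gives a small planar point on which they differ as much as possible. Section 3 contains the main construction, which embeds any system of partitioning and parity constraints in a cubic planar graph. The three results are derived from it in Sections 4, 5, and 6.

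## 2. DP Inequalities and $\{0,\frac12\}$-Cuts

For $S\subseteq V$, let $E(S)$ and $\delta(S)$ be the sets of edges with two ends and with one end in $S$. For disjoint $A$ and $B$, let $E(A:B)$ be the set of edges between them. We write $x(F)=\sum_{e\in F}x_e$. The *subtour polytope* $\mathrm{SEP}(n)$ is defined by

$$x(\delta(\{v\}))=2\ \ (v\in V),\qquad x(E(S))\le |S|-1\ \ (\varnothing\ne S\subsetneq V),\qquad -x_e\le 0\ \ (e\in E). \tag{1}$$

Given the degree equations, the slack $s(S)$ of the subtour constraint for $S$ equals $x(\delta(S))/2-1$. The integer points of $\mathrm{SEP}(n)$ are the tours. We denote their convex hull by $\mathrm{TSP}(n)$.

Suppose a list of constraints from (1) sums to $2ax\le 2\beta+1$, with $a$ and $\beta$ integral. Then $ax\le\beta$ is a $\{0,\frac12\}$-*cut*. Given the degree equations, it is equivalent to $\sigma(x)\ge1$, where

$$\sigma(x)=2\beta+1-2ax$$

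is the total slack of the listed constraints. We call $1-\sigma(x)$ the *violation* of the cut at $x$. On $\mathrm{SEP}(n)$ the violation is at most 1.

A *domino* is a pair $\{A,B\}$ of disjoint nonempty sets with $A\cup B\ne V$. Its *weight* is $w(A,B)=s(A)+s(B)+s(A\cup B)$. Take an odd number of dominoes $\{A_i,B_i\}$ and a set $F\subseteq E$. Suppose the edges occurring an odd number of times in $F$ and the sets $E(A_i:B_i)$ form $\delta(H)$ for some $H\subseteq V$. The corresponding DP inequality is

$$x(F)+\sum_i w(A_i,B_i)\ge 1. \tag{2}$$

It is the $\{0,\frac12\}$-cut obtained from the degree equations on $H$, the subtour constraints for all $A_i$, $B_i$, $A_i\cup B_i$, and the nonnegativity constraints on $F$ (Letchford 2000). A domino can be *rotated*, that is, replaced by any two of $A$, $B$, $V\setminus(A\cup B)$. This changes $H$ but neither $F$ nor the inequality (see Cook et al. 2007, Section 3.1.3).

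Set $\mathrm{SEP}^0(n)=\mathrm{SEP}(n)$. The *Chvátal closure* $\mathrm{SEP}^{l+1}(n)$ consists of the points of $\mathrm{SEP}^l(n)$ that satisfy $ax\le\beta$ whenever $a,\beta$ are integral and $ax<\beta+1$ on $\mathrm{SEP}^l(n)$. Each closure contains $\mathrm{TSP}(n)$. An inequality has *rank* at most $r$ if it is valid for $\mathrm{SEP}^r(n)$. In particular, $\{0,\frac12\}$-cuts have rank at most 1.

### 2.1. A Planar Example

**Lemma 1.** *There is a point $x^*\in\mathrm{SEP}(16)$ with cubic planar support that satisfies all DP inequalities and violates a $\{0,\frac12\}$-cut by 1.*

**Proof.** Give value $3/4$ to the edges of two *squares* $a_1a_2a_3a_4$ and $b_1b_2b_3b_4$. Give value $1/2$ to the edges of the paths

$$P_1=a_1c_1c_2c_3b_1,\qquad P_2=a_2\,d\,b_2,\qquad P_3=a_3b_3,\qquad P_4=a_4f_1f_2f_3f_4b_4.$$

Give value 1 to the four *rungs* $c_2d$, $c_1f_2$, $c_3f_3$, $f_1f_4$. To draw the graph on a sphere, put the squares around the poles and the paths along meridians. The rung $c_2d$ goes between $P_1$ and $P_2$, the rung $f_1f_4$ between $P_3$ and $P_4$, and the other two between $P_4$ and $P_1$.

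Add the degree equations for the seven nodes of $P_1\cup P_3$ and the subtour constraints for the two squares and the first three rungs. Every support edge gets an even coefficient, and the right-hand side is 23. Nonnegativity constraints make the other coefficients even. All these constraints are tight at $x^*$, so the resulting cut has violation 1.

Write $x^*=(x'+x'')/2$, where in $x'$ and $x''$ the edges of each square have values 1 and $1/2$ alternately. Call the squares and rungs *blocks*. Shrinking the six blocks gives an octahedron.

We claim that a cut of $x'$-value at most 2 has one side inside a block. Each block that it splits contributes at least 1, so there are three cases.

- If it splits two blocks, it contains no path edge. It then splits both squares and hence no rung. One side must be $\{a_3,b_3\}$, but this cut has value 3.
- If it splits one block, it contains at most two path edges. An octahedron with a node deleted is 3-edge-connected, so the other five blocks lie on one side.
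- If it splits no block, it is a cut of the octahedron with at most four edges, so it isolates one block.

Subsets of blocks satisfy their subtour constraints, so $x'\in\mathrm{SEP}(16)$. The same argument applies to $x''$, and therefore $x^*\in\mathrm{SEP}(16)$.

Now suppose a DP inequality has $\sigma(x^*)<1$. At the half-integral points $x'$ and $x''$, the value of $\sigma$ is a nonnegative integer, so we may assume $\sigma(x')=0$. Then $F$ contains no support edge, and for each domino the three sets $A$, $B$, $V\setminus(A\cup B)$ define cuts of $x'$-value 2.

These three sets cover six blocks, so one of them has its complement inside a block. After rotation, $A\cup B$ therefore lies in a block. The domino consists either of the two ends of an edge with $x'_e=1$, or of the two such edges of a square. In particular, $\delta(H)$ contains no path edge, so $H$ is a union of paths.

Distinct dominoes of these kinds have disjoint nonempty sets of support edges in $E(A:B)$. If $H$ were $\varnothing$ or $V$, each domino would occur an even number of times, although their total number is odd. So $\delta(H)$ contains at least two edges of each square, and each of these edges lies in some $E(A_i:B_i)$. At $x^*$, a domino in a square has weight $1/4$ if it covers one edge and $1/2$ if it covers two. Hence $\sigma(x^*)\ge1$, a contradiction. □

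## 3. Building a Planar Graph

A *system* on variables $y_1,\dots,y_N$ consists of

- *rows* $y(R)=1$, where $|R|\ge2$, and
- *congruences* $y(C)\equiv b\pmod 2$, where $C\ne\varnothing$.

Here $R$ and $C$ are sets of indices. Let $P$ be the set of points of $[0,1]^N$ that satisfy the rows; the congruences play no part in $P$. Let $Y$ be the set of 0/1 points of $P$ that also satisfy the congruences.

A *mod-2 solution* is a vector over $\mathrm{GF}(2)$ satisfying all rows and congruences modulo 2. A set $J$ of indices is a *blocker* if no mod-2 solution vanishes on $J$.

**Theorem 2.** *Given a system, one can construct in polynomial time a cubic planar graph $\hat G$ on $\hat n$ nodes and an affine map $\phi$, from $\mathbb R^N$ to edge vectors that vanish outside $\hat G$, with the following properties.*

*(a) $\phi(P)\subseteq\mathrm{SEP}(\hat n)$, and the linear part of $\phi$ has entries in $\frac14\mathbb Z$.*

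*(b) For $y\in P$, we have $\phi(y)\in\mathrm{TSP}(\hat n)$ if and only if $y\in\operatorname{conv}Y$.*

*(c) For each blocker $J$ there is a $\{0,\frac12\}$-cut whose violation at $\phi(y)$ is at least $1-y(J)$ for every $y\in P$.*

The main difficulty is to make $\phi$ affine. In the usual planar reductions, the state of a crossover depends on both variables that cross. Its average state then depends on their correlation, which a fractional point does not specify. We avoid this by splitting each variable into two random shares before it crosses anything. This device is borrowed from work on private circuits (Ishai et al. 2003).

We first simplify the system in two steps. A second system, with sets $P'$ and $Y'$, *extends* the first if it includes the old variables and there is an affine map $\omega$, preserving the old coordinates, such that:

- (E1) $\omega(P)\subseteq P'$ and $\omega(Y)\subseteq\operatorname{conv}Y'$;
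- (E2) members of $Y'$ restrict to members of $Y$, and mod-2 solutions restrict to mod-2 solutions;
- (E3) the linear part of $\omega$ has entries in $\frac12\mathbb Z$.

All constructions below take polynomial time.

### 3.1. Removing the Congruences

A *gate* on variables $a,b,c$ consists of four new variables and the rows

$$a+g_2+g_3=1,\qquad b+g_1+g_3=1,\qquad c+g_1+g_2=1,\qquad g_1+g_2+g_3+g_4=1.$$

Over the reals, these are equivalent to

$$g_1=\tfrac{1+a-b-c}2,\quad g_2=\tfrac{1-a+b-c}2,\quad g_3=\tfrac{1-a-b+c}2,\quad g_4=\tfrac{a+b+c-1}2. \tag{3}$$

We use four properties of a gate.

- If $a,b,c\in\{0,1\}$ have odd sum, the values (3) lie in $\{0,1\}$.
- If two of $a,b,c$ equal $1/2$ and the third lies in $[0,1]$, the values (3) lie in $[0,1]$.
- Every mod-2 solution has $a+b+c\equiv1$, by adding the first three rows.
- The first three rows and $g_1,g_2,g_3$ form a hexagon in the row-variable incidence graph. The fourth row and $g_4$ can be drawn inside it. Thus a gate can replace a node of degree three in a plane drawing.

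**Claim 1.** *Every system has an extension with no congruences in which each variable occurs in a row.*

**Proof.** For each $j$, add a variable $\bar y_j$ and the row $y_j+\bar y_j=1$. Replace each congruence $z_1+\dots+z_m\equiv b$ by new variables $t_0,\dots,t_m$ and gates on $(t_{l-1},z_l,t_l)$ for $l=1,\dots,m$. Identify $t_m$ with $t_0$ if $m+b$ is even, and otherwise add the row $t_0+t_m=1$. The gates imply $t_m\equiv t_0+m+\sum_l z_l$, so the congruence holds in every mod-2 solution. This gives (E2).

Let $\omega$ set $\bar y_j=1-y_j$, set every $t_l$ to $1/2$, and fill in the gates by (3). Then (E3) holds and $\omega(P)\subseteq P'$.

For $y\in Y$, choose each $t_0$ uniformly from $\{0,1\}$. The gates then determine a member of $Y'$ in which every $t_l$ has mean $1/2$. Since (3) is affine, the mean of this random point is $\omega(y)$. □

### 3.2. Removing the Crossings

**Claim 2.** *A system as in Claim 1 has an extension of the same kind whose incidence graph is planar.*

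**Proof.** Draw the incidence graph with straight edges in general position. Consider the edge from a variable $y_j$ to a row. Replace $y_j$ in that row by a private copy $y_j'$. Replace the edge by two parallel *strands*, running from a gate attached to $y_j$ to a gate attached to $y'_j$. Cut all strands at their crossings, and make each piece a variable. Each of the two end gates acts on its variable $y_j$ or $y_j'$ and on the two pieces that meet it.

At a crossing, call the west, east, north, and south pieces $\alpha,\alpha',\beta,\beta'$. Put a new variable $\mu$ at the center. In the northwest, southwest, and northeast quadrants, put gates on

$$(\alpha,\beta,\mu),\qquad(\alpha,\beta',\mu),\qquad(\alpha',\beta,\mu).$$

This is the standard exclusive-or crossover (see McColl 1981), and the resulting incidence graph is planar.

In a mod-2 solution, $\alpha'\equiv\alpha$ and $\beta'\equiv\beta$ at every crossing. Each strand is therefore constant, and the end gates give $y'_j\equiv y_j$. In a 0/1 solution this means $y_j'=y_j$. So (E2) holds.

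Let $\omega$ set each copy $y'_j$ to $y_j$, set all pieces and all variables $\mu$ to $1/2$, and fill in the new gates by (3). Then (E3) holds and $\omega(P)\subseteq P'$.

For $y\in Y$, choose an independent uniform bit $\rho$ for each original edge. If the edge starts at $y_j$, give its strands the values $\rho$ and $1+y_j+\rho$ modulo 2. Set $y_j'=y_j$ and $\mu\equiv1+\alpha+\beta$. This determines a member of $Y'$ in which every strand is uniform. Strands that cross come from different edges, so they are independent, and $\mu$ is uniform as well. The mean of this random point is $\omega(y)$. □

### 3.3. From Rows to Tours

The next construction represents a row by a cycle. For a row with two variables, it is a short version of the exclusive-or gadget of Garey, Johnson, and Tarjan (1976).

**Claim 3.** *For a planar system as in Claim 2, there are a cubic planar graph $\hat G$, edges $e_1,\dots,e_N$, a family $\mathcal S$ of node sets, and an affine map $\psi$ with integer coefficients, with the following properties. Consider the equations*

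$$x(\delta(\{v\}))=2\ \ \text{for all }v,\qquad x(E(S))=|S|-1\ \ (S\in\mathcal S),\qquad x_e=0\ \ (e\notin E(\hat G)). \tag{4}$$

*(i) For $y\in P$, the point $\psi(y)$ lies in $\mathrm{SEP}(\hat n)$, satisfies (4), and has value $y_j$ on $e_j$.*

*(ii) If $x$ satisfies (4), over the reals or modulo 2, then $(x_{e_j})_j$ satisfies the rows in the same sense.*

**Proof.** *The curve.* Embed the incidence graph, adding temporary edges to make it connected. Draw a spanning tree of the dual, and join each variable node to the dual node of one incident face. Thicken the resulting tree to a disc whose boundary $\Gamma$ passes through the variable nodes. Discard the temporary edges. All row nodes lie outside the disc. Each edge leaves its variable node on the outside and crosses the disc at most once.

For a variable $y_j$ on $\Gamma$, call $y_j$ its *outer literal* and $1-y_j$ its *inner literal*. Suppose an edge from $y_j$ to a row crosses the disc. Put new variables $y'$ and $y''$ at the two crossing points, in order from $y_j$. Add the row $y_j+y'=1$ outside the disc and the row $(1-y')+(1-y'')=1$ inside it, and use $y''$ in the original row. The new rows are equivalent to $y'=1-y_j$ and $y''=y_j$, both over the reals and modulo 2.

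Now each row lies, with its edges, on one side of $\Gamma$. It states that the literals of its variables on that side sum to 1.

*The graph.* Replace each variable node by two consecutive nodes on $\Gamma$, joined by an outer and an inner parallel edge. Give these edges the values of the corresponding literals. The remaining arcs of $\Gamma$ become *unit edges*, of value 1.

Process the rows one at a time. For a row with literals $z_1,\dots,z_k$ in cyclic order, replace its node by a cycle $u_1v_1\cdots u_kv_k$. Give $u_lv_l$ the value $1-z_l$, and make each $v_lu_{l+1}$ a unit edge, with indices modulo $k$. Cut the edge carrying $z_l$ where the incidence edge reaches it. Run the two loose ends along the incidence edge to $u_l$ and $v_l$. Both pieces keep the value $z_l$.

The final graph $\hat G$ is planar and cubic. It is simple, because every outer edge is cut at least once. Let $\psi(y)$ be the vector of values, and let $e_j$ be a piece of the outer edge of $y_j$. Let $\mathcal S$ consist of the pairs of ends of unit edges and the node sets of the row cycles.

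*Proof of (i).* For $y\in P$, the values are nonnegative and sum to 2 at each node. A row cycle has total value $k+\sum_l(1-z_l)=2k-1$. So (4) holds.

We show by induction that all cuts have value at least 2. This is true before any row is processed, since consecutive nodes on $\Gamma$ are joined by total value 1.

When a row is processed, let $\Pi_l$ be the new path that joins the ends of the $l$th severed edge and runs around the row cycle, omitting $u_lv_l$. Since $\sum_l z_l=1$, the step replaces the $l$th severed edge by $z_l$ times the incidence vector of $\Pi_l$, for every $l$. A cut that separates two old nodes therefore has at least the value of its restriction to the old graph. A cut with only new nodes on one side is crossed at least twice by every $\Pi_l$, so its value is at least $2\sum_l z_l=2$.

*Proof of (ii).* By (4), all unit edges have value 1. The degree equations at $u_l$ and $v_l$ show that the pieces ending there both have value $1-x_{u_lv_l}$. Hence all pieces of one parallel edge have a common value. The degree equations on $\Gamma$ show that the outer and inner values of each variable sum to 1. Finally, the equation for a row cycle reads $k+\sum_l(1-z_l)=2k-1$, where $z_l$ is the value of the pieces at $u_l$ and $v_l$. This gives $\sum_l z_l=1$. No step uses division, so the argument also holds modulo 2. □

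### 3.4. Proof of Theorem 2

Apply Claims 1, 2, and 3 in turn, and let $\phi$ be the composition of the three maps. Part (a) follows from (E1), (E3), and Claim 3(i).

The map $\psi$ sends 0/1 solutions to integer points of $\mathrm{SEP}(\hat n)$, which are tours. With (E1), this gives $\phi(\operatorname{conv}Y)\subseteq\mathrm{TSP}(\hat n)$.

Conversely, suppose $y\in P$ and $\phi(y)$ is a convex combination of tours with positive coefficients. The equations (4) come from constraints of (1) that are tight at $\phi(y)$, so each of these tours satisfies them. By Claim 3(ii) and (E2), the values of such a tour on the edges $e_j$ of the original variables form a member of $Y$. The same convex combination of these members is $y$. This proves (b).

Let $J$ be a blocker. By Claim 3(ii) and (E2), the equations (4) together with $x_{e_j}=0$ for $j\in J$ have no solution modulo 2. Some subset of them therefore sums to $0\equiv1$. The corresponding constraints of (1) define a $\{0,\frac12\}$-cut. Their total slack at $\phi(y)$ is at most $y(J)$, which proves (c). □

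## 4. Safe Planarization

Cook et al. (2007) distinguish two senses in which shrinking can be safe. It may preserve the existence of some violated inequality, as in Padberg and Rinaldi (1991), or it may preserve the violation available within a given class. The following planarization is safe in the first sense, and in the second sense for $\{0,\frac12\}$-cuts.

**Theorem 3.** *Given a rational point $x^*\in\mathrm{SEP}(n)$, one can construct in polynomial time a cubic planar graph $\hat G$ on $\hat n$ nodes and an affine map $\Phi:\mathrm{SEP}(n)\to\mathrm{SEP}(\hat n)$, whose values vanish outside $\hat G$, such that:*

*(a) for every $x\in\mathrm{SEP}(n)$, we have $\Phi(x)\in\mathrm{TSP}(\hat n)$ if and only if $x\in\mathrm{TSP}(n)$;*

*(b) if $x^*$ violates a $\{0,\frac12\}$-cut by $\lambda>0$, then $\Phi(x^*)$ violates a $\{0,\frac12\}$-cut by at least $\lambda$.*

By (a), any valid inequality $\hat a\hat x\le\hat b$ found for the planar point gives a valid inequality $\hat a\Phi(x)\le\hat b$ for the original problem. The point $x^*$ violates it by the same amount.

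**Proof.** We build a system that includes variables $x_e$ for $e\in E$, together with an affine map $\chi:\mathrm{SEP}(n)\to P$ that preserves these coordinates.

*Congruences.* List the inequalities $a_ix\le b_i$ of (1) with slack less than 1 at $x^*$. The subtour constraints among them correspond to cuts of value less than 4, which is twice the minimum. Cuts within a fixed factor of the minimum can be enumerated in polynomial time (Nagamochi et al. 1997).

For each listed inequality, introduce variables $z_{i1},\dots,z_{in}$. Impose

$$a_ix+\sum_l z_{il}\equiv b_i\ \ \text{for each } i,\qquad x(\delta(\{v\}))\equiv0\ \ \text{for each } v.$$

Let $\chi$ set $z_{il}=(b_i-a_ix)/n$. This lies in $[0,1]$ for $x\in\mathrm{SEP}(n)$.

*Rows.* Take a polynomial-size circuit that recognizes the incidence vectors of tours. Apply the standard reductions to satisfiability and then to 3-coloring (Garey, Johnson, and Stockmeyer 1976). This gives a graph with distinguished nodes $\top$ and $v_e$, for $e\in E$. A proper 3-coloring defines a 0/1 vector by setting $x_e=1$ when $v_e$ has the color of $\top$, and the vectors obtained in this way are exactly the tours.

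For nodes $v$ and edges $uv$ of this graph, and for colors $c$, introduce the rows

$$\sum_c q_{vc}=1,\qquad q_{uc}+q_{vc}+q'_{uvc}=1.$$

For $e\in E$ and colors $c,d$, introduce variables $p_{ecd}$ and the rows

$$\sum_d p_{ecd}+\sum_{c'\ne c}q_{v_ec'}=1,\qquad \sum_c p_{ecd}+\sum_{d'\ne d}q_{\top d'}=1,\qquad x_e+\sum_{c\ne d}p_{ecd}=1.$$

In a 0/1 solution, $q$ describes a proper coloring, and $p_{ecd}=1$ exactly when $v_e$ and $\top$ have colors $c$ and $d$. So the $x$-part of every member of $Y$ is a tour.

Let $\chi$ give all variables $q$ and $q'$ the value $1/3$, and set

$$p_{ecc}=x_e/3,\qquad p_{ecd}=(1-x_e)/6\quad(c\ne d).$$

Substitution shows that $\chi(x)\in P$ for all $x\in\mathrm{SEP}(n)$.

*Proof of (a).* Let $x$ be a tour. Take a coloring that defines it and permute the three colors uniformly at random, as in the zero-knowledge protocol of Goldreich et al. (1991). For each $i$, choose $b_i-a_ix$ of the variables $z_{il}$ uniformly at random, set them to 1, and set the others to 0. The result is a random member of $Y$ with mean $\chi(x)$.

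Hence $\chi(\mathrm{TSP}(n))\subseteq\operatorname{conv}Y$. Conversely, $\chi(x)\in\operatorname{conv}Y$ implies $x\in\mathrm{TSP}(n)$, by taking $x$-parts. Put $\Phi=\phi\circ\chi$, with $\phi$ from Theorem 2. Part (a) now follows from Theorem 2(b).

*Proof of (b).* A cut violated by $\lambda>0$ uses only inequalities from our list. Let $I$ be their index set, and let $J$ index all variables $z_{il}$ with $i\in I$. By the definition of a $\{0,\frac12\}$-cut, the degree equations and the equations $a_ix=b_i$ for $i\in I$ are inconsistent modulo 2. So $J$ is a blocker. The coordinates of $\chi(x^*)$ in $J$ sum to

$$\sum_{i\in I}(b_i-a_ix^*)\le1-\lambda.$$

Theorem 2(c) gives the required cut. □

The graph $\hat G$ is much larger than the original support graph, and we do not propose the construction as a practical routine. Note also that a violated DP inequality reappears as a $\{0,\frac12\}$-cut, which need not be a DP inequality.

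## 5. Separation on Planar Supports

**Theorem 4.** *Fix an integer $r\ge1$ and a rational $0<\varepsilon\le\frac12$. Consider rational points $x^*\in\mathrm{SEP}(n)$ that satisfy all DP inequalities and have planar support of maximum degree three. It is NP-hard to distinguish between the following cases:*

*(A) some $\{0,\frac12\}$-cut has violation at least $1-\varepsilon$ at $x^*$;*

*(B) $x^*\in\mathrm{SEP}^r(n)$.*

The gap is best possible unless P = NP, since cuts of violation 1 can be found in polynomial time (Caprara et al. 2000).

Like Caprara and Fischetti (1996), we start from a problem on codes. For every constant $\gamma>1$, given a basis of a binary linear code $\mathcal C\subseteq\mathrm{GF}(2)^m$ and an integer $k\ge1$, it is NP-hard to distinguish between these cases:

- (A′) $\mathcal C$ has a nonzero word of weight at most $k$;
- (B′) every nonzero word of $\mathcal C$ has weight greater than $\gamma k$.

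This was proved by Dumer et al. (2003) for randomized reductions and by Cheng and Wan (2012) for deterministic ones.

**Proof of Theorem 4.** Take $\gamma=4r/\varepsilon$ and $\theta=\varepsilon/(rk)$, so that $4/\theta=\gamma k$. Form a system with $N=m^2$ variables $y_{hi}$ and no rows. For each $h=1,\dots,m$ and each basis word $c$, impose

$$\sum_i c_iy_{hi}\equiv c_h. \tag{5}$$

By linearity, (5) then holds for every $c\in\mathcal C$. Here $P=[0,1]^N$, and $Y$ is a product of $m$ cosets of the dual code $\mathcal C^\perp$. Let $\phi$ be given by Theorem 2, write $n=\hat n$, and set

$$x^*=\phi(r\theta,\dots,r\theta).$$

In case (A′), take a nonzero word $c$ of weight at most $k$ and an index $h$ with $c_h=1$. By (5), the set $J=\{(h,i):c_i=1\}$ is a blocker. Theorem 2(c) gives a cut with violation at least $1-kr\theta=1-\varepsilon$. So (A) holds.

For the next two claims, assume (B′).

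**Claim 4.** *For every $y\in[0,1]^N$ and every set $I$ of at most $\gamma k$ coordinates, some $y'\in\operatorname{conv}Y$ agrees with $y$ on $I$.*

**Proof.** The projection of $\mathcal C^\perp$ on any set of at most $\gamma k$ positions is onto, since otherwise a nonzero word of $\mathcal C$ would be supported there. The same holds for each coset. Thus $Y$ projects onto $\{0,1\}^I$, and $\operatorname{conv}Y$ projects onto $[0,1]^I$. □

The following induction is in the style of the rank bounds of Chvátal et al. (1989).

**Claim 5.** *For $l=0,\dots,r$, the box $B_l=[l\theta,1-l\theta]^N$ satisfies $\phi(B_l)\subseteq\mathrm{SEP}^l(n)$.*

**Proof.** For $l=0$ this is Theorem 2(a). Assume it holds for $l$, and let $y\in B_{l+1}$. Let $a,\beta$ be integral with $ax<\beta+1$ on $\mathrm{SEP}^l(n)$, and suppose $a\phi(y)>\beta$.

Write $a\phi(z)=g_0+gz$. By Theorem 2(a), the vector $g$ has entries in $\frac14\mathbb Z$. The point $y+\theta\operatorname{sign}(g)$ lies in $B_l$, so

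$$a\phi(y)+\theta\|g\|_1<\beta+1.$$

Hence $\theta\|g\|_1<1$, and $g$ has fewer than $4/\theta=\gamma k$ nonzero entries.

By Claim 4, some $y'\in\operatorname{conv}Y$ agrees with $y$ on these entries. Then $a\phi(y')=a\phi(y)>\beta$. But $\phi(y')\in\mathrm{TSP}(n)$ by Theorem 2(b), and every tour satisfies $ax\le\beta$. This is a contradiction. □

Since $r\theta\le\frac12$, Claim 5 gives (B).

It remains to ensure that the DP inequalities hold. Run Letchford's algorithm on $x^*$, and output $x^*$ if no violated inequality is found. If one is found, then $x^*\notin\mathrm{SEP}^1(n)$, so the code is not in case (B′). We then output the point of Lemma 1, which satisfies (A) and all the stated restrictions. □

Consider any class that contains the $\{0,\frac12\}$-cuts and consists of inequalities of rank at most $r$. An exact separation algorithm for it finds a cut in case (A) and none in case (B). Separation of every such class is therefore NP-hard on planar supports. This covers the $\{0,\frac12\}$-cuts themselves and the class of all rank-1 Chvátal-Gomory cuts.

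## 6. Linear and Semidefinite Formulations

Theorem 4 concerns classes of bounded rank. We now allow arbitrary additional inequalities and variables, and bound the size of the resulting formulation.

A *relaxation* for a graph on $n$ nodes is a convex set $K\subseteq\mathrm{SEP}(n)$ of vectors that vanish outside the graph, containing all tours of the graph. It *enforces* a class of inequalities if all its points satisfy them. A *linear* or *semidefinite formulation* expresses $K$ as a projection of the feasible set of a linear or semidefinite program. Its *size* is the number of inequalities or the order of the matrix, respectively.

**Theorem 5.**

*(a) Every planar graph has a relaxation that enforces the DP inequalities and has a linear formulation of polynomial size.*

*(b) There are a constant $\kappa>0$ and an infinite family of cubic planar graphs for which every linear formulation of a relaxation enforcing the $\{0,\frac12\}$-cuts has size at least $2^{n^\kappa}$.*

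*(c) There is an infinite family of cubic planar graphs for which relaxations enforcing the $\{0,\frac12\}$-cuts have no semidefinite formulations of polynomial size.*

Part (a) is a routine consequence of Letchford's theorem and the method of Martin (1991). We include it for comparison.

### 6.1. Formulating the DP Inequalities

If the graph has no tour, take $K=\varnothing$. Otherwise, delete the edges that lie in no tour. For nodes $s,t$ of the planar dual that are joined by three edge-disjoint paths, let $W_{st}(x)$ be the least total $x$-value of three such paths.

Form an auxiliary graph on the dual nodes. It has the dual edges, with weights $x_e$, and an *odd* edge of weight $W_{st}(x)-3$ for each such pair. These weights are nonnegative when $x\in\mathrm{SEP}(n)$, since the union of any two of the paths contains a dual cycle.

Letchford's theorem (Theorem 2 in Cook et al. 2007) applies to any $x\in\mathrm{SEP}(n)$ whose support is the whole graph. It states that $x$ satisfies all DP inequalities exactly when every auxiliary cycle with an odd number of odd edges has weight at least 1.

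Introduce variables $w_{st}$ with $0\le w_{st}\le W_{st}(x)-3$. The upper bounds are expressed linearly by the dual of a minimum-cost flow problem. The cycle condition for weights $x$ and $w$ is expressed by shortest-path potentials in the double cover that records the parity of odd edges. Together with a flow formulation of $\mathrm{SEP}(n)$, this gives a linear formulation of polynomial size.

Its projection agrees with the set defined by (1) and (2) at all points whose support is the whole graph. Both sets are closed and convex, and both contain the average of the tours of the graph, which has this support. Taking limits along segments from that average shows that they agree at all points vanishing outside the graph. This proves (a).

### 6.2. Lower Bounds for $\{0,\frac12\}$-Cuts

Apply Theorem 2 to a system, and let $K$ be a relaxation for $\hat G$ that enforces the $\{0,\frac12\}$-cuts. Put

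$$Q=\{y\in P:\phi(y)\in K\}.$$

A formulation of $K$ gives one of $Q$ whose size is larger by at most $2N$. By Theorem 2(b) and (c),

$$Y\subseteq Q,\qquad y(J)\ge1\ \text{ for all } y\in Q\text{ and all blockers }J. \tag{6}$$

*Proof of (b).* Take a variable for each edge of the complete graph on $m$ nodes, with $m\ge4$ even. Take the rows $y(\delta(\{v\}))=1$ and no congruences. For each odd set $U$, adding the rows of $U$ shows that $\delta(U)$ is a blocker.

By (6) and the theorem of Edmonds (1965), $Q$ is the perfect matching polytope. Every linear formulation of this polytope has size $2^{\Omega(m)}$ (Rothvoss 2017). Since $\hat n$ is polynomial in $m$, part (b) follows.

*Proof of (c).* We use two known results.

- Let $f:\{0,1\}^t\to\mathbb R_{\ge0}$ be fixed, with sum-of-squares degree $d+2$. The matrix with entries $f(u|_S)$, indexed by $t$-subsets $S$ of $\{1,\dots,m\}$ and points $u\in\{0,1\}^m$, has positive semidefinite rank $\Omega((m/\log m)^{d/4})$ (Lee et al. 2015).
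- There are inconsistent sets of congruences modulo 2, each congruence on three variables, for which the function $f=(\text{number of violated congruences})-1$ has arbitrarily large sum-of-squares degree (Grigoriev 2001, Schoenebeck 2008).

Take a system with variables $u_1,\dots,u_m$ and $z_{T,b}$, for every triple $T$ and every $b\in\{0,1\}$. Impose $z_{T,b}+u(T)\equiv b$, and no rows. Each $u\in\{0,1\}^m$ determines one member of $Y$, in which $z_{T,b}=1$ exactly when $u$ violates $u(T)\equiv b$.

Fix an inconsistent set of congruences on $t$ variables, with its function $f$. Placing it on a $t$-subset $S$ gives a blocker $J_S$, consisting of the corresponding variables $z_{T,b}$. By (6), the inequality $y(J_S)\ge1$ is valid for $Q$. Its slack at the point determined by $u$ is $f(u|_S)$.

A semidefinite formulation of $Q$ of size $L$ gives this slack matrix positive semidefinite rank at most $L+1$, by the factorization theorem (Gouveia et al. 2013; see also Lee et al. 2015). Hence $L=\Omega((m/\log m)^{d/4})$. The graphs do not depend on $f$ and have size polynomial in $m$, while $d$ can be taken arbitrarily large. This proves (c). □
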